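\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\tp}{^{\mathrm t}}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Inadmissibility and Deficiency of the Likelihood Ratio Test in Multidimensional Curved Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks whether the likelihood ratio, Wald and score tests of a simple hypothesis can be improved at all alternatives at once. The model is a continuous curved exponential family of dimension $m\ge2$ that is separated from its tangent space at the null point. Under a curvature condition, which is generic in codimension greater than $m$, we construct for every large sample size a test with exactly the same size and strictly greater power everywhere. At local alternatives its advantage is worth a fixed positive number of observations. For a nonsingular curvature tensor and all small levels $\alpha$, the supremum of this number for the likelihood ratio and Wald tests is $\Lambda/(4\chi^2_{m,\alpha})$, where $\Lambda$ is the lowest eigenvalue of a Schr\"odinger operator on the sphere of directions. For $m\ge3$ this eigenvalue vanishes only when the mean exponential curvature does. The results are applied to von Mises--Fisher, correlation and rank one signal models.
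\end{abstract}

\section{INTRODUCTION}

The likelihood ratio, Wald and score tests have the same limiting power at contiguous alternatives, and they differ only in higher-order terms. With $N$ observations, a difference in power of order $1/N$ is worth a bounded number of observations, the deficiency of Hodges and Lehmann (1970). For a scalar parameter this number is governed by the statistical curvature of Efron (1975). The calculations of Kumon and Amari (1983) and Amari (1985, Chapter 6) show that, at the usual levels, the scalar likelihood ratio test touches the third-order envelope at one distance from the null point. It therefore cannot be beaten at this order at all distances.

For a vector parameter, Mukerjee (1990a) showed that such tests can differ pointwise at the second order while agreeing on average over spheres. Third-order comparisons have been made in terms of this average power (Amari, 1985; Mukerjee, 1990b; Mukerjee and SenGupta, 1993). Kumon, Takemura and Takeuchi (2014) separated the average loss due to the anisotropy $\kappa^2$ of the exponential curvature from the loss due to the mean curvature $\gamma^2$, and they removed the latter by a stopping rule. Their tests carry two proportions $(k_1,k_2)$, one for each kind of curvature, and each proportion has its own optimal value. The three classical tests all have $k_1=k_2$.

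This suggests a question that does not arise for a scalar parameter. Does the likelihood ratio test waste observations at \emph{every} alternative simultaneously, and if so, how many? An improvement in average power does not settle this, because it may be paid for in some directions or at distant alternatives. The complete class results of Brown and Marden (1989, 1992) can show that a test is inadmissible, but they give neither the better test nor the amount gained.

This article answers the question. We construct tests that dominate the classical ones exactly, at every point of the model, and that save a positive number of observations at all local alternatives. When the curvature tensor is nonsingular and the level is small, we find the best possible saving over the likelihood ratio and Wald tests among all competitors. To our knowledge, neither a uniform saving over the likelihood ratio test nor its value has been obtained before.

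Two ideas are taken from elsewhere. Positive solutions of elliptic equations are the standard tool for second-order admissibility of estimators (Levit, 1985; Hartigan, 2010). There the operator acts on the parameter space, whereas ours acts on the directions at a single point. Our upper bounds compare a test statistic with a likelihood ratio near the critical value, as in Bickel, Chibisov and van Zwet (1981).

Results quoted from the literature are called propositions, and the theorems and the corollary are proved here. Section 2 fixes the setting. Section 3 introduces the eigenvalue $\Lambda$ and solves a variational problem on the sphere. Section 4 constructs the dominating test, and Section 5 proves the matching upper bound. Section 6 treats three examples, and Section 7 discusses the sequential interpretation and the remaining cases. Two calculations are given in the appendices.

\section{PRELIMINARIES}

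\subsection{Curved exponential family and its curvatures}

Consider the exponential family $dP_\theta=\exp\{\theta\cdot X-\psi(\theta)\}dP_0$ on $\R^n$, with $\psi$ finite near $0$. After an affine change of $X$, we may suppose that $P_0$ has mean zero and identity covariance. A curved exponential family is a set $M$ of natural parameters which contains $0$ and is, near $0$, a smooth embedded submanifold of dimension $m$. We take $2\le m<n$. From $N$ independent observations we test
\[
H_0:\theta=0\quad\textrm{vs}\quad H_1:\theta\in M\setminus\{0\}.
\]
Rotate the coordinates so that $\theta=(u,u^\perp)\in\R^m\times\R^{n-m}$ and $M$ is given near $0$ by
\[
u^\perp=q(u)=\tfrac12h(u,u)+O(|u|^3).
\]
The symmetric bilinear map $h:\R^m\times\R^m\to\R^{n-m}$ is the exponential Euler--Schouten curvature tensor at the null point, written in orthonormal frames. For $\nu\in\R^{n-m}$ we regard $\nu\cdot h$ as a symmetric $m\times m$ matrix. Put
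\[
\ell=\sum_a h_{aa},\qquad \gamma^2=\frac{|\ell|^2}{m},\qquad
\kappa^2=\sum_{a,b}\Big|h_{ab}-\frac{\delta_{ab}}m\,\ell\Big|^2 .
\]
These are the two scalar curvatures of Kumon et al.\ (2014).

The following conditions are assumed throughout.
\begin{enumerate}[(i)]
\item The characteristic function of $P_0$ belongs to $L^p(\R^n)$ for some $p<\infty$.
\item There is $\delta>0$ such that $|u^\perp|\ge\delta\min(|u|,|u|^2)$ on $M$.
\end{enumerate}
Let $S$ be the unit sphere of $\R^m$, and let $\av{\cdot}$ denote the uniform average over $e\in S$. Condition (ii) implies that $h(e,e)\ne0$ on $S$. For compact $M$, it follows from this property if $M$ meets its tangent space only at $0$.

We call $h$ \textit{nonsingular} if $h(e,e')\ne0$ for all $e,e'\in S$. A dimension count shows that this is generic when $n-m\ge2m-1$. We shall also use the condition
\begin{equation}\label{eq:S}
\ell\notin h(e,\R^m)\quad\textrm{for some } e\in S. \tag{S}
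\end{equation}
Equivalently, some matrix $\nu\cdot h$ has zero determinant and nonzero trace. Condition \eqref{eq:S} is generic when $n-m>m$.

\subsection{Test statistics}

\begin{definition}
A standard test of index $\beta\ge0$ and limiting level $\alpha\in(0,1)$ rejects when $W_N=Nw(\bar X)>c_N^2$. Here $c_N\to c>0$, $c^2=\chi^2_{m,\alpha}$ is the upper $\alpha$ point of $\chi^2_m$, and $w$ is a measurable function which near the origin of $\R^m\times\R^{n-m}$ has the form
\[
w(y,v)=y\tp G(y,v)y,\qquad G=I+\beta\,v\cdot h+G_1(y)+O(|y|^2+|v|^2),
\]
with $G$ smooth and symmetric and $G_1$ linear.
\end{definition}

Both exact and chi-square critical values are allowed. The score test has $w=|y|^2$ and $\beta=0$. For $\bar X=(y,v)$ near $0$, convexity of $\psi$ confines the maximum of the likelihood to a small neighbourhood of $\theta=0$. There the log likelihood per observation is
\[
u\cdot y+\tfrac12v\cdot h(u,u)-\tfrac12|u|^2-\psi_3(u)
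\]
up to terms of order four, where $\psi_3$ is a cubic form. The maximizer is smooth, vanishes when $y=0$, and equals $y+(v\cdot h)y-\partial\psi_3(y)$ up to terms of order three. Taylor's formula in $y$ now shows that the likelihood ratio test is standard with $\beta=1$. The Wald test, with the expected information and in any parametrization, is standard with $\beta=2$.

From now on a standard test $\cT$ is fixed, and we write
\[
\eps=N^{-1/2},\quad b=\beta c^2,\quad (y,v)=\sqrt N\,\bar X,\quad (t,\omega)=\sqrt N\,\theta,\quad z=G(\eps y,\eps v)^{1/2}y.
\]
The likelihood ratio is $\exp\{t\cdot y+\omega\cdot v-N\psi(\theta)\}$. The pair $(z,v)$ is a coordinate system on a ball of radius proportional to $\sqrt N$, and $W_N=|z|^2$ there. Sets described by $(z,v)$ are understood to lie in this ball.

\subsection{Domination and deficiency}

Let $P_\cT(\theta)$ denote the power, and put $\theta_N(t)=(\eps t,q(\eps t))$. The limiting power at $\theta_N(t)$ is $P_1(t)=\int_{|z|>c}\phi(z-t)dz$, where $\phi$ is the standard normal density in the relevant dimension. Taking $d$ more observations multiplies $t$ by $(1+d/N)^{1/2}$. This raises $P_1$ by $d\dot P(t)/N+o(1/N)$, where by the divergence theorem
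\begin{equation}\label{eq:Pdot}
\dot P(t)=\tfrac12\,t\cdot\partial P_1(t)=\tfrac12Z(c)\exp(-|t|^2/2)\av{t\cdot e\,\exp(c\,t\cdot e)}.
\end{equation}
Here $Z$ is the density of the $\chi$ distribution with $m$ degrees of freedom.

\begin{definition}
Let $\cT'$ be a sequence of possibly randomized tests.

We say that $\cT'$ dominates $\cT$ if, for all large $N$, it has exactly the size of $\cT$ and $P_{\cT'}(\theta)>P_\cT(\theta)$ for every $\theta\in M\setminus\{0\}$.

We say that $\cT'$ saves $d$ observations if its size is at most that of $\cT$ for all large $N$ and, uniformly for bounded $t$,
\[
N\{P_{\cT'}(\theta_N(t))-P_\cT(\theta_N(t))\}\ge d\dot P(t)-o(1).
\]
The uniform deficiency $d(\alpha)\ge0$ of $\cT$ is the supremum of the numbers saved by all such sequences.
\end{definition}

\subsection{Known results}

\begin{proposition}[Bhattacharya and Ranga Rao, 1976, Theorem 19.2]
Under (i), for each $s\ge1$ the null density of $\sqrt N\bar X$ equals $\phi\,(1+\sum_{j=1}^s\eps^jQ_j)+o(\eps^s)$ uniformly on $\R^n$, where the $Q_j$ are polynomials.
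\end{proposition}

Put $L=(10n\log N)^{1/2}$, and let $\tO$ denote a bound up to a constant and a fixed power of $L$. On $|(z,v)|\le30L$ the normal density exceeds a fixed power of $1/N$. Taking $s$ large and changing variables, we find that on this set
\begin{align}
&y=z+\eps y_1(z,v)+\tO(\eps^2),\qquad y_1=Y(z)-\tfrac12\beta(v\cdot h)z,\label{eq:y}\\
&p_N(z,v)=\phi(z)\phi(v)\{1+\eps p_*(z,v)+\tO(\eps^2)\}.\label{eq:p}
\end{align}
Here $p_N$ is the null density of $(z,v)$, $Y$ is a homogeneous quadratic map, and $p_*$ is a polynomial. Chernoff's bound in each coordinate gives $P_0(|(y,v)|>L)=O(N^{-4})$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
E_0\big[\,|\exp(t\cdot y+\omega\cdot v)|\,;\ |(y,v)|>L\big]=O(N^{-2})
\end{equation}
uniformly for bounded complex $(t,\omega)$.

\begin{proposition}[Richter's theorem; see Bayer and Teichmann, 2006]\label{prop:R}
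The integral, against a positive measure, of an integrable function with values in a finite-dimensional space is a nonnegative linear combination of finitely many of its values.
\end{proposition}

\begin{proposition}[Hopf, 1940]\label{prop:H}
A nonsingular symmetric bilinear map $\R^m\times\R^m\to\R^m$ exists only for $m\le2$.
\end{proposition}

We also use two textbook facts. The lowest eigenvalue of a real self-adjoint elliptic operator of second order on $S$, with smooth coefficients, has a smooth positive eigenfunction. By the Funk--Hecke formula, the kernel $\exp(R\,e\cdot e')$ with $R>0$ acts on the spherical harmonics of each degree as a positive scalar.

\section{GEOMETRY ON THE SPHERE OF DIRECTIONS}

We write $\nabla$ for the gradient on $S$, and $\partial$, $\partial^2$ for the Euclidean gradient and Hessian. Let $\Pi=\Pi_e$ be the orthogonal projection of $\R^{n-m}$ onto $h(e,e)^\perp$. Define
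\begin{equation}\label{eq:Lambda}
\cE(f)=\av{\big|\Pi\{f\ell+4h(e,\nabla f)\}\big|^2},\qquad
\Lambda=\inf_f\frac{\cE(f)}{\av{f^2}},
\end{equation}
where $f$ runs over the smooth positive functions on $S$. Integration by parts gives
\[
\cE(f)=\av{16|\Pi h(e,\nabla f)|^2+Uf^2},\qquad U=|\Pi\ell|^2-4\operatorname{div}_S\{((\Pi\ell)\cdot h)e\}.
\]
The corresponding Schr\"odinger operator is elliptic exactly when $h$ is nonsingular. In that case $\Lambda$ is its lowest eigenvalue, and the infimum is attained.

In Section 4 we shall replace $W_N$ by approximately $W_N+\eps\,\xi(z/|z|)\cdot v$, where $\xi:S\to\R^{n-m}$ is smooth. The resulting change of power is described by the functional
\begin{equation}\label{eq:G}
\cG_\xi(F)=\av{2\tr\{(\xi\cdot h)\partial^2F\}-2b\,\xi\cdot h(e,\partial F)-|\xi|^2F_r},
\end{equation}
evaluated at $F_x(z)=\exp(x\cdot z)$ with $x=ct$. Here $F$ is a smooth function on $\R^m$, and $F_r$, $F_{rr}$ are its radial derivatives on $S$.

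For linear functionals vanishing on constants, write $\mathcal A\equiv\mathcal B$ if $\mathcal A(F)-\mathcal B(F)=\av{\rho F}$ for a fixed smooth function $\rho$. Necessarily $\av\rho=0$. Such a term will be absorbed into the critical value. Write $\mathcal A\succeq\mathcal B$ if some $\mathcal A'\equiv\mathcal A$ satisfies $\mathcal A'(F_x)\ge\mathcal B(F_x)$ for all $x\in\R^m$. This relation is transitive and additive.

Put $\lambda=F_r$. On $S$ we have $\partial F=\lambda e+\nabla F$, and for tangent vectors $a,a'$
\[
\partial^2F(e,a)=a\cdot\nabla(\lambda-F),\qquad \partial^2F(a,a')=\lambda\,a\cdot a'+\nabla^2F(a,a').
\]
The terms in $\nabla F$ and $\nabla^2F$ can be integrated by parts. Thus, for a smooth field $D$ of symmetric matrices,
\begin{equation}\label{eq:D}
\av{\tr(D\,\partial^2F)}\equiv\av{\lambda\tr D+2D(e,\nabla\lambda)+(F_{rr}-\lambda)D(e,e)}.
\end{equation}
In particular
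\begin{equation}\label{eq:Xi}
\cG_\xi\equiv\av{2\xi\cdot\Xi-|\xi|^2\lambda},\qquad
\Xi=\lambda\ell+2h(e,\nabla\lambda)+\{F_{rr}-(1+b)\lambda\}h(e,e).
\end{equation}
If $F$ is constant on $S$, then $\Xi=\sum_{i,j} h_{ij}\partial_i\partial_jF-b\lambda h(e,e)$ at each point of $S$.

Since $F_x$ is convex, $\av{\tr(D\,\partial^2F)}\succeq0$ whenever $D$ is positive semidefinite. If $p\ge0$ is smooth on $S$ and $\hat p$ is its harmonic extension to the ball, Green's identity gives
\begin{equation}\label{eq:green}
\av{pF_r}\equiv\frac1{|S|}\int_{|z|<1}\hat p\,\Delta F\,dz\succeq0 .
\end{equation}
Finally, for $F=F_x$ and $T=|x|^2\av{F_x}$,
\begin{equation}\label{eq:elem}
0\le\av{F_r}\le\frac{2T}{1+|x|},\qquad \av{F_{rr}}\ge\frac Tm .
\end{equation}
To see this, symmetrize in $\pm e$. The first bound follows from $0\le s\sinh s\le\min(|s|,s^2)\cosh s$. The second holds because $(x\cdot e)^2$ and $\cosh(x\cdot e)$ are positively correlated.

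\begin{theorem}\label{thm:gain}
Call a number $g$ attainable if there are a smooth $\xi$ and $\eta>0$ with
\begin{equation}\label{eq:cert}
\cG_\xi\succeq g\av{F_r}+\eta\av{F_{rr}}.
\end{equation}
(a) Every $g<\Lambda$ is attainable.\\
(b) Under \eqref{eq:S}, some $g>0$ is attainable.
\end{theorem}

\begin{proof}
Let $\zeta=h(e,e)/|h(e,e)|^2$. By \eqref{eq:Xi} and integration by parts,
\[
\cG_{\xi+\eta\zeta}\equiv\cG_\xi+2\eta\av{F_{rr}}+\eta\av{(p_0-2\xi\cdot\zeta-\eta|\zeta|^2)F_r},
\]
where $p_0$ is smooth and depends only on $h$ and $b$. By \eqref{eq:green}, for $0<\eta\le1$,
\begin{equation}\label{eq:margin}
\cG_{\xi+\eta\zeta}\succeq\cG_\xi+2\eta\av{F_{rr}}-C\eta\av{F_r},
\end{equation}
where $C$ depends only on $h$, $b$ and $\sup|\xi\cdot\zeta|$.

(a) The form $\cE(f)+4\eta\av{|\nabla f|^2}$ is elliptic. Let $f>0$ be its first eigenfunction and $\Lambda_\eta\ge\Lambda$ the eigenvalue. Put
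\[
V=2\nabla f/f,\qquad \xi=\Pi\{\ell+2h(e,V)\}.
\]
Testing the eigenvalue equation against $\lambda/f$ gives, for every smooth $\lambda$,
\[
\av{2\xi\cdot\{\lambda\ell+2h(e,\nabla\lambda)\}-|\xi|^2\lambda}+\eta\av{2V\cdot\nabla\lambda-|V|^2\lambda}=\Lambda_\eta\av\lambda .
\]
Since $\xi\cdot h(e,e)=0$, the first average is equivalent to $\cG_\xi$. Formula \eqref{eq:D} with $D=(e-V)(e-V)\tp$ shows that
\[
\av{|V|^2\lambda-2V\cdot\nabla\lambda+F_{rr}}\succeq0.
\]
Therefore $\cG_\xi\succeq\Lambda\av{F_r}-\eta\av{F_{rr}}$, and \eqref{eq:margin} yields
\[
\cG_{\xi+\eta\zeta}\succeq(\Lambda-C\eta)\av{F_r}+\eta\av{F_{rr}}.
\]
As $\xi\cdot\zeta=0$, the constant $C$ does not depend on $\eta$. This proves (a).

(b) Choose $\nu$ and $e_0\in S$ with $(\nu\cdot h)e_0=0$ and $\nu\cdot\ell=1$. For $s>0$ put $\xi_1=\nu+s\zeta$ and $D=\xi_1\cdot h$. At $e=e_0$ we have $D(e,e)=s$ and $|De|=O(s)$, so that there
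\[
p_1:=\tr D-\frac{|De|^2}{D(e,e)}-bD(e,e)=1+O(s).
\]
Fix a small $s$ and a neighbourhood of $e_0$ on which $D(e,e)>0$ and $p_1>1/2$. Take a smooth $\chi\ge0$, not identically zero and supported in this neighbourhood, with $\chi|\xi_1|^2\le1/2$.

The matrix $D'=(De)(De)\tp/D(e,e)$ is positive semidefinite, and $(D-D')e=0$. Applying \eqref{eq:D} to $\chi(D-D')$ in \eqref{eq:G}, we obtain
\[
\cG_{\chi\xi_1}\succeq\av{pF_r},\qquad p=\chi(2p_1-\chi|\xi_1|^2)\ge\chi/2 .
\]
The Poisson formula gives $\hat p(z)\ge a_1(1-|z|)$ for some $a_1>0$. At $F=F_x$, the integral term in \eqref{eq:green} is therefore at least
\[
a_1T\int_0^1(1-r)r^{m-1}\exp\{-(1-r)|x|\}dr\ge\frac{a_2T}{(1+|x|)^2}
\]
for some $a_2>0$. By \eqref{eq:elem} and the inequality between arithmetic and geometric means,
\[
\frac{a_2T}{(1+|x|)^2}+\eta\av{F_{rr}}\ge(a_2\eta/m)^{1/2}\av{F_r}.
\]
Together with \eqref{eq:margin}, this proves \eqref{eq:cert} for $\xi=\chi\xi_1+\eta\zeta$ and $g=(a_2\eta/m)^{1/2}-C\eta$. This number is positive for small $\eta$.
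\end{proof}

For a nonsingular tensor, the positivity of $\Lambda$ is decided by the mean curvature alone.

\begin{theorem}\label{thm:class}
Let $h$ be nonsingular and $m\ge3$. Then the conditions $\gamma\ne0$, \eqref{eq:S} and $\Lambda>0$ are equivalent.
\end{theorem}

\begin{proof}
If $\gamma=0$, then $f=1$ gives $\Lambda=0$. If $\Lambda=0$, the positive eigenfunction satisfies $\Pi\{f\ell+4h(e,\nabla f)\}=0$ everywhere, so \eqref{eq:S} fails. It remains to show that \eqref{eq:S} cannot fail when $\ell\ne0$.

Suppose that it does. For each $u\ne0$ there is then a unique $V(u)$ with $2h(u,V(u))=\ell$, and $V$ is smooth. Put $Q(u)=h(u,u)$, so that $|Q(u)|$ is comparable with $|u|^2$. Since
\[
Q(u)-Q(u')=h(u+u',u-u'),
\]
the value $Q(u)$ determines $u$ up to sign. In particular $Q(u_0)\notin\R\ell$ for all $u_0$ outside at most two lines.

Fix such a $u_0$ and solve $\dot u=V(u)$ with $u(0)=u_0$. Along the solution $Q(u(s))=Q(u_0)+s\ell$, so the solution exists for all $s$. The points $u_s=u(s)/\sqrt s$ satisfy $Q(u_s)=\ell+Q(u_0)/s$. As $s\to\infty$, a subsequence converges to a point $a$ with $Q(a)=\ell$. Up to sign, $a$ does not depend on $u_0$. Now
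\[
Q(u_0)=s\,h(u_s+a,u_s-a)\in h(u_s+a,\R^m).
\]
The $m$-dimensional space $h(u,\R^m)$ depends continuously on $u\ne0$, so $Q(u_0)\in h(a,\R^m)$. By density and polarization, all values of $h$ lie in this $m$-dimensional space. This contradicts Proposition \ref{prop:H}.
\end{proof}

\section{CONSTRUCTION OF A DOMINATING TEST}

\begin{theorem}\label{thm:dom}
Let $\cT$ be any standard test, at any level.\\
(a) If $0<d<\Lambda/(4c^2)$, there is a sequence of nonrandomized tests that dominates $\cT$ and saves $d$ observations.\\
(b) Under \eqref{eq:S}, the same conclusion holds for some $d>0$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:gain}, it suffices to treat $d=g/(4c^2)$ for an attainable $g>0$. There are then $\xi$, $\rho$ and $\eta>0$ such that
\begin{equation}\label{eq:Gamma}
\Gamma(x):=\cG_\xi(F_x)+\av{\rho F_x}\ge g\av{(F_x)_r}+\frac\eta m|x|^2\av{F_x},\qquad \Gamma(0)=0.
\end{equation}
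Since $\Gamma\ge0$, we also have $\partial\Gamma(0)=0$.

Put $B=\xi/(2c)$ and $e=z/|z|$. Let $A_N$ be the acceptance region of $\cT$. The new test has acceptance region
\begin{equation}\label{eq:test}
A_N'=\{|v|\le L,\ |z|\le c_N-\sigma\},\qquad \sigma=\eps B(e)\cdot v+\eps^2\tau(e),
\end{equation}
where the smooth function $\tau$ is chosen below. Consider the signed integral between the two boundaries,
\[
J(t,\omega)=\int_{|v|\le20L}\Big(\int_{|z|\le c_N}-\int_{|z|\le c_N-\sigma}\Big)\exp(t\cdot y+\omega\cdot v)\,p_N(z,v)\,dz\,dv .
\]
Appendix 1 shows that
\begin{align}
J&=Z(c_N)\exp(\omega\cdot\omega/2)\av{\exp(c_Nt\cdot e)\{\eps B\cdot\omega+\eps^2(j+R_N)\}},\label{eq:J}\\
j&=\tau+\tau_N-\tfrac12\beta c_NB\cdot h(e,t)-\tfrac12|B|^2\,t\cdot e,\nonumber\\
R_N&=\tO\{(1+|t|)|\omega|+\eps(1+|t|)^2\}.\nonumber
\end{align}
The functions $\tau_N(e)$ do not depend on $(t,\omega,\tau)$, and they converge uniformly to a smooth $\tau_\infty$. The expansion is uniform for bounded $\tau$, $|t|\le N^{1/3}$ and $|\omega|\le10L$. It also holds for bounded complex $(t,\omega)$. We choose
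\[
\tau=\frac{\rho}{8c^3}-\tau_\infty+a_0+a_1\cdot e,\qquad a=(a_0,a_1)\in\R^{m+1},\quad |a|\le1,
\]
and divide the alternatives into three ranges.

\medskip\noindent\textit{Bounded alternatives.}
Put $\Delta_N(t;a)=N\{P_{\theta_N(t)}(A_N)-P_{\theta_N(t)}(A_N')\}$. By \eqref{eq:tail}, for bounded complex $(t,\omega')$,
\[
NE_0[(1_{A_N}-1_{A_N'})\exp(t\cdot y+\eps\omega'\cdot v)]=NJ(t,\eps\omega')+O(1/N).
\]
The left side is holomorphic in $(t,\omega')$. By \eqref{eq:J} it converges locally uniformly, and hence so do its derivatives. Substitute $\omega'=Nq(\eps t)$, which tends to $h(t,t)/2$ locally in $C^2$. Also $N\psi(\theta_N(t))\to|t|^2/2$ locally in $C^2$. We conclude that, locally in $C^2$ and uniformly in $a$,
\[
\Delta_N(t;a)\to\Delta(t;a)=Z(c)\exp(-|t|^2/2)\Big\{\frac{\Gamma(ct)}{8c^3}+\av{(a_0+a_1\cdot e)F_{ct}}\Big\}.
\]

The continuous maps $\Phi_N(a)=(\Delta_N,\partial_t\Delta_N)(0;a)$ thus converge uniformly to the invertible linear map $\Phi(a)=Z(c)(a_0,ca_1/m)$. Brouwer's theorem, applied to $a\mapsto a-\Phi^{-1}\Phi_N(a)$, gives $a^{(N)}\to0$ with $\Phi_N(a^{(N)})=0$. We fix this value of $a$, so that the two tests have exactly the same size.

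By \eqref{eq:Pdot} and \eqref{eq:Gamma}, $\Delta(t;0)\ge g\dot P(t)/(4c^2)$. Hence the new test saves $d$ observations. On $|t|\le1$, Taylor's formula gives $\Delta_N(t;a^{(N)})=\Delta(t;0)+o(1)|t|^2$, and $\Delta(t;0)$ is at least a positive multiple of $|t|^2$. The new test is therefore strictly more powerful at $\theta_N(t)$ for all $0<|t|\le1$, once $N$ is large.

\medskip\noindent\textit{Intermediate alternatives.}
Let $\theta\in M$ with $|\omega|\le10L$. By (ii), $|t|=\tO(N^{1/4})$. Thus $\theta=\theta_N(t)$ and $\omega=\frac12\eps h(t,t)+O(\eps^2|t|^3)$. We may suppose that $|t|\ge1$. In this range
\[
R_N=\tO\{\eps(1+|t|)^3\}=o(1)|t|^2
\]
uniformly. With $x=c_Nt$, formula \eqref{eq:J} becomes
\[
J=\eps^2Z(c_N)\exp(|\omega|^2/2)\Big\{\frac{\Gamma(x)}{8c^3}+o(1)|x|^2\av{F_x}\Big\},
\]
which is positive by \eqref{eq:Gamma}. The first region of integration in $J$ is contained in $A_N$, and the second contains $A_N'$. Hence
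\[
P_\theta(A_N)-P_\theta(A_N')\ge\exp\{-N\psi(\theta)\}J>0 .
\]

\medskip\noindent\textit{Distant alternatives.}
Let $|\omega|>10L$. By \eqref{eq:y}, $|y-z|\le C\eps L$ when $|z|\le c+1$ and $|v|\le20L$. Therefore
\[
t\cdot y+\omega\cdot v\le c_N|t|+C\eps L|t|+L|\omega|\quad\textrm{on } A_N'.
\]
Write $t=|t|e_0$ with $e_0\in S$, and consider the set
\[
K_N=\big\{|z-(c_N-\eps)e_0|\le\eps,\ \big|v-3L\omega/|\omega|\big|\le1\big\}\subset A_N .
\]
On $K_N$ the same exponent is at least $c_N|t|-C\eps L|t|+(3L-1)|\omega|$. By \eqref{eq:p}, $P_0(K_N)\ge C^{-1}\eps^m\exp\{-(3L+1)^2/2\}\ge\exp(-5L^2)$ for large $N$. Condition (ii) gives $\eps|t|\le1+\eps|\omega|/\delta$. Combining these bounds,
\[
\log\frac{P_\theta(A_N)}{P_\theta(A_N')}\ge(2L-1)|\omega|-CL(1+\eps|\omega|)-5L^2>0
\]
for all large $N$, uniformly in this range. The three ranges cover $M\setminus\{0\}$.
\end{proof}

\section{THE VALUE OF THE DEFICIENCY}

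We now bound the saving of an arbitrary competitor.

\begin{definition}
A regular prior is a nonzero finite sum $\pi$ of measures on spheres $\{|x|=R\}\subset\R^m$, $R>0$, each with a strictly positive polynomial density, such that the transform $F=\int F_x\,\pi(dx)$ is constant on $S$.
\end{definition}

\begin{theorem}\label{thm:bayes}
Let $F$ be the transform of a regular prior, and define $\lambda=F_r$ and $\Xi$ as in \eqref{eq:Xi}. Then $\lambda>0$ and
\[
4c^2d(\alpha)\le\frac{\av{|\Xi|^2/\lambda}}{\av\lambda}.
\]
\end{theorem}

\begin{proof}
Let $K>0$ be the value of $F$ on $S$. The function $F$ is convex and strictly subharmonic, so $F(0)<K$ and
\begin{equation}\label{eq:slope}
\frac{F(se)-K}{s-1}\ge K-F(0)>0\qquad(s\ge0,\ s\ne1).
\end{equation}
In particular $\lambda>0$. By the Funk--Hecke formula $\lambda$ is a polynomial on $S$. For the same reason, one of the spheres carrying $\pi$ carries a signed measure $\pi'$, with polynomial density, whose transform equals $-\lambda\,Y(e)\cdot e$ on $S$. The measure $\pi_N=\pi+\eps c_N\pi'$ has density $1+O(\eps)$ with respect to $\pi$, so it is positive for large $N$.

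Associate with $x$ the alternative $\theta_N(t)$, $t=x/c_N$, and put
\[
T_N=\int\exp(t\cdot y+\omega\cdot v)\,\pi_N(dx).
\]
Let $\varphi$ be the critical function of $\cT$, and $\varphi'$ that of a test saving $d$ observations. By \eqref{eq:Pdot},
\begin{equation}\label{eq:lower}
NE_0[(\varphi'-\varphi)T_N]\ge\frac{d\,Z(c)}{2c}\av\lambda-o(1).
\end{equation}
Since $E_0\varphi'\le E_0\varphi$, we also have
\begin{equation}\label{eq:NP}
E_0[(\varphi'-\varphi)T_N]\le E_0[(1-\varphi)(T_N-K)^++\varphi\,(T_N-K)^-].
\end{equation}

By \eqref{eq:tail} we may restrict the last expectation to $|(y,v)|\le L$. Write $z=c_Nse$, so that $\varphi=1\{s>1\}$. By \eqref{eq:y},
\[
t\cdot y+\omega\cdot v=s\,x\cdot e+\eps\Big\{\frac{x\cdot y_1}{c_N}+\frac{v\cdot h(x,x)}{2c_N^2}\Big\}+\tO(\eps^2).
\]
Thus $T_N=F(se)\{1+\tO(\eps)\}$. By \eqref{eq:slope}, the integrand on the right of \eqref{eq:NP} vanishes outside a strip $|s-1|\le\tO(\eps)$. In this strip we expand at $s=1$, where $\partial F=\lambda e$. The term coming from $Y$ is cancelled by $\pi'$, and we obtain
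\[
T_N-K=\lambda(s-1)+\frac{\eps\,v\cdot\Xi_N}{2c_N^2}+\tO(\eps^2),
\]
where $\Xi_N\to\Xi$ is defined with $\beta c_N^2$ in place of $b$.

In the strip, the null density of $(s,e,v)$ is $cZ(c)\phi(v)\{1+o(1)\}$, with respect to the uniform probability in $e$. The integral over $s$ of the integrand in \eqref{eq:NP} is $\eps^2(v\cdot\Xi_N)^2/(8c_N^4\lambda)+\tO(\eps^3)$. The right side of \eqref{eq:NP} therefore equals
\[
\frac{Z(c)}{8c^3N}\av{|\Xi|^2/\lambda}+o(1/N).
\]
Comparison with \eqref{eq:lower} gives the result.
\end{proof}

At small levels, the two radial derivatives of the transform can be prescribed almost freely. The following result is proved in Appendix 2.

\begin{theorem}\label{thm:prior}
Let $\lambda>0$ and $\mu$ be smooth functions on $S$. There is $b_0$ such that, for each $b\ge b_0$, some sequence of regular priors has transforms with $F_r\to\lambda$ and $F_{rr}-(1+b)F_r\to\mu$ in $C^1(S)$.
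\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
The uniform deficiency of a standard test has the following properties.\\
(a) At every level, $d(\alpha)\ge\Lambda/(4c^2)$. Under \eqref{eq:S}, $d(\alpha)>0$.\\
(b) If $\gamma=0$, then $d(\alpha)=0$ at every level. If $\beta c^2\ge m$, then
\begin{equation}\label{eq:upper}
4c^2d(\alpha)\le\frac{2m\gamma^2\kappa^2}{(m+2)\gamma^2+2\kappa^2}.
\end{equation}
(c) If $\beta>0$, then $4c^2d(\alpha)\to\Lambda$ as $\alpha\to0$.\\
(d) If $\beta>0$ and $h$ is nonsingular, there is $\alpha_0>0$ such that
\[
d(\alpha)=\frac{\Lambda}{4\chi^2_{m,\alpha}}\qquad\textrm{for all }\alpha\le\alpha_0 .
\]
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{thm:dom}.

For (b), use the uniform measure on $\{|x|=R\}$. Both $\lambda$ and $F_{rr}$ are constant on $S$. Their ratio $F_{rr}/\lambda$ is continuous in $R$, tends to $1$ as $R\to0$, and tends to infinity as $R\to\infty$. Theorem \ref{thm:bayes} therefore gives, for every constant $\mu>-b$ and by continuity for $\mu=-b$,
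\[
4c^2d(\alpha)\le\av{|\ell+\mu h(e,e)|^2}=\frac{(m+\mu)^2\gamma^2}{m}+\frac{2\mu^2\kappa^2}{m(m+2)} .
\]
If $\gamma=0$, take $\mu=0$. In general the minimum over $\mu\in\R$ is attained in $[-m,0]$ and equals the right side of \eqref{eq:upper}.

For (c) and (d), let $f>0$ be smooth and put
\[
\lambda=f^2,\qquad \mu=-\frac{h(e,e)\cdot\{\lambda\ell+2h(e,\nabla\lambda)\}}{|h(e,e)|^2}.
\]
These functions do not depend on $b$. For $b\ge b_0$, the priors of Theorem \ref{thm:prior} have $\Xi\to f\,\Pi\{f\ell+4h(e,\nabla f)\}$ uniformly. Hence
\[
4c^2d(\alpha)\le\cE(f)/\av{f^2}\qquad\textrm{whenever }\beta c^2\ge b_0 .
\]
Since $f$ is arbitrary, this and (a) prove (c). When $h$ is nonsingular we take for $f$ the first eigenfunction, which proves (d).
\end{proof}

Theorems \ref{thm:class}, \ref{thm:dom} and \ref{thm:main} give the following dichotomy.

\begin{corollary}
Let $h$ be nonsingular and $m\ge3$, and consider the likelihood ratio, Wald or score test at any level. If $\gamma\ne0$, the test is dominated by one that saves a positive number of observations. If $\gamma=0$, no test saves a positive number of observations.
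\end{corollary}

The Bayes tests used in (b) add $\eps\{\ell+\mu h(e,e)\}\cdot v$ to $W_N$. In the terminology of Kumon et al.\ (2014) they have $k_1-k_2=m/(2c^2)$. This line is parallel to the line $k_1=k_2$ of the classical tests. Apart from a constant factor, the bound \eqref{eq:upper} is the squared distance between the two lines in the metric given by the average loss.

\section{EXAMPLES}

\subsection{One and two von Mises--Fisher directions}

Consider the von Mises--Fisher model on the $m$-dimensional sphere, with known concentration. Its characteristic function decays polynomially, so (i) holds. After standardization its natural parameters form an ellipsoid, so (ii) holds and $\ell\ne0$. Rotational symmetry gives $\kappa=0$. By \eqref{eq:upper}, the likelihood ratio test of the mean direction has $d(\alpha)=0$ whenever $c^2\ge m$, which covers the usual levels.

Now test two mean directions jointly, from independent samples of size $N$. Conditions (i) and (ii) pass to products. Let $\nu$ be the vector $\ell$ of the first factor. Then $\nu\cdot h$ has positive trace and annihilates the tangent space of the second factor, so \eqref{eq:S} holds. The joint likelihood ratio test is therefore dominated, with a positive saving, at every level. As in Stein's phenomenon for estimation, the loss appears when independent problems are combined.

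\subsection{Correlation model}

Let the observations be $N_p(0,\Sigma)$, where $p\ge3$ and $\Sigma$ has unit diagonal, and test $\Sigma=I$. The standardized canonical statistics are $X_iX_j$ for $i<j$ and $(X_i^2-1)/\sqrt2$. With $\Omega=\Sigma^{-1}$, the natural parameters are
\[
u_{ij}=-\Omega_{ij},\qquad u_i^\perp=-(\Omega_{ii}-1)/\sqrt2 .
\]
Condition (i) follows from the form of the Wishart characteristic function. The eigenvalues $s_i$ of $\Omega$ satisfy $\sum1/s_i=p$. Hence, in the Frobenius norm,
\[
\sum_i(\Omega_{ii}-1)=\sum_i\frac{(s_i-1)^2}{s_i}\ge\frac{\|\Omega-I\|^2}{1+\|\Omega-I\|},
\]
which gives (ii). Expanding the inverse matrix, we find that the $i$-th component of $h(u,u)$ is $-\sqrt2\sum_{j\ne i}u_{ij}^2$. The first component has nonzero trace and does not involve $u_{23}$, so \eqref{eq:S} holds. All three classical tests of independence are thus inadmissible in this model for large $N$, and their uniform deficiency is positive at every level.

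\subsection{Rank one signal model}

Let $X$ be normal with identity covariance and mean $(u,\frac a2uu\tp)$. Here $u\in\R^m$, $a\ne0$ is known, and symmetric matrices carry the Frobenius inner product. Conditions (i) and (ii) hold, $h(u,u)=a\,uu\tp$ is nonsingular, and
\[
\ell=aI,\qquad \gamma^2=a^2,\qquad \kappa^2=\tfrac12a^2(m-1)(m+2).
\]
Formula \eqref{eq:Lambda} becomes $\cE(f)=a^2\av{8|\nabla f|^2+(m-1)f^2}$, so $\Lambda=(m-1)a^2$. The right side of \eqref{eq:upper} has the same value. For the likelihood ratio and Wald tests we obtain
\[
d(\alpha)=\frac{(m-1)a^2}{4\chi^2_{m,\alpha}}\qquad\textrm{whenever }\chi^2_{m,\alpha}\ge m .
\]
The constant eigenfunction corresponds to the statistic $W_N+\eps a(\tr v-e\tp ve)$. Its correction term is the expected minus the observed information, to leading order, summed over the directions orthogonal to the estimate.

\section{DISCUSSION}

The likelihood ratio statistic uses the observed information only along the estimated direction. For a vector parameter, the observed information in the transverse directions also bears on the hypothesis. The eigenvalue $\Lambda$ measures how much of this information can be used without a loss at any alternative. By \eqref{eq:upper}, at the usual levels a uniform saving requires both a nonzero mean curvature and a nonzero anisotropy. The saving is of the same order as the classical curvature losses, and it is a fraction of one observation in mildly curved models.

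The stopping rule of Kumon et al.\ (2014) replaces $h$ by its trace-free part, for which the bound \eqref{eq:upper} is zero. This suggests that their rule removes the uniform deficiency of the classical tests even in models that are not umbilic. We have not proved this, since our theorems concern fixed sample sizes.

Other cases also remain open. At a given level outside the range of Theorem \ref{thm:main}(d), we have in general only bounds for $d(\alpha)$. The sample size beyond which domination holds is not explicit. Lattice observations and nuisance parameters are not covered.

\section*{APPENDICES}

\subsection*{1\quad Expansion of $J(t,\omega)$}

Write $z=(c_N-s)e$, where $s$ lies between $0$ and $\sigma=\tO(\eps)$. In the stated range, $\eps(1+|t|)$ tends to zero faster than every power of $1/L$. Use \eqref{eq:y} and \eqref{eq:p}, and include the factor $(c_N-s)^{m-1}$ from polar coordinates. With respect to $ds\,dv$ and the uniform probability in $e$, the integrand of $J$ is $Z(c_N)\exp(c_Nt\cdot e+\omega\cdot v)\phi(v)$ multiplied by
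\[
1+\eps(p_*+t\cdot y_1)-s(t\cdot e+k_N)+\tO\{\eps^2(1+|t|)^2\},\qquad k_N=\frac{m-1}{c_N}-c_N .
\]
Here $p_*$ and $y_1$ are evaluated at $(c_Ne,v)$. The oriented integral of this factor from $s=0$ to $s=\sigma$ is
\[
\eps B\cdot v+\eps^2H(v)+\tO\{\eps^3(1+|t|)^2\},
\]
where
\[
H(v)=\tau+(B\cdot v)(p_*+t\cdot y_1)-\tfrac12(B\cdot v)^2(t\cdot e+k_N).
\]

Next integrate against $\exp(\omega\cdot v)\phi(v)=\exp(\omega\cdot\omega/2)\phi(v-\omega)$. Since $|\omega|\le10L$, extending the integral of the polynomial terms from $|v|\le20L$ to all $v$ changes only the remainder. The term $B\cdot v$ has mean $B\cdot\omega$. The function $H$ is a polynomial in $v$ with coefficients $O(1+|t|)$. Its mean under $\phi(v-\omega)$ therefore differs from its mean under $\phi(v)$ by $\tO\{(1+|t|)|\omega|\}$. By the formula for $y_1$ in \eqref{eq:y}, the mean under $\phi(v)$ is
\[
\tau+\tau_N-\tfrac12\beta c_NB\cdot h(e,t)-\tfrac12|B|^2t\cdot e,
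\]
where
\[
\tau_N(e)=\int(B\cdot v)\,p_*(c_Ne,v)\phi(v)dv-\tfrac12|B|^2k_N .
\]
This proves \eqref{eq:J}. Every step remains valid for bounded complex $(t,\omega)$.

\subsection*{2\quad Proof of Theorem \ref{thm:prior}}

Write $\lambda_l$ for the component of degree $l$ in the spherical harmonic expansion of $\lambda$, and put $\|\lambda\|_*=\sum_l(1+l)^3\|\lambda_l\|_\infty$. The partial sums of a smooth function converge to it in $C^1$ and are bounded in this norm. After rescaling, it therefore suffices to prove the following statement. For each $C_0\ge1$ there is $b_0$ such that, if $b\ge b_0$ and $\lambda\ge1$, $\mu$ are polynomials on $S$ with $\|\lambda\|_*,\|\mu\|_*\le C_0$, then some regular prior has
\[
F_r=b\lambda,\qquad F_{rr}=b\{(1+b)\lambda+\mu\}.
\]
The constants below depend only on $m$ and $C_0$.

\medskip\noindent\textit{Gaussian blocks.}
For a homogeneous harmonic polynomial $H$ of degree $l$ and a number $\sigma>l$, put
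\[
E_{\sigma,H}(z)=H(z)\exp\{(\sigma-l)(|z|^2-1)/2\}.
\]
On $S$, its value and its first two radial derivatives are $H$, $\sigma H$ and $(\sigma^2+\sigma-2l)H$. For a finite sum of such blocks, call $(\sum H,\sum\sigma H,\sum\sigma^2H)$ its moments. If $\sum H$ is constant on $S$, then $\sum lH=0$. We therefore need a sum with moments
\begin{equation}\label{eq:mom}
(\textrm{constant},\ b\lambda,\ b^2\lambda+b\mu). \tag{A.1}
\end{equation}

Let $g_\sigma$ be $\exp(-\sigma/2)$ times the $N(0,\sigma I)$ density. By the mean value property of $H$, the block $E_{\sigma,H}$ is the transform of the signed density $H(x/(\sigma-l))g_{\sigma-l}(x)$. Put
\[
s=|x|/\sigma,\qquad k=\frac{\sigma}{\sigma-l},\qquad \vartheta(s)=s\exp\{(1-s^2)/2\}\in[0,1].
\]
Direct calculation shows that the ratio of this density to $g_\sigma$ is $H(x/|x|)\rho_{l,\sigma}(s)$, where $\rho_{l,\sigma}(s)=k^{(l+m)/2}\vartheta(s\sqrt k)^l$. The function $s\vartheta'(s)$ is bounded. Hence, for $\sigma\ge2l(l+m)$,
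\begin{equation}\label{eq:rho}
0\le\rho_{l,\sigma}\le2,\qquad \sup_s|\rho_{l,\sigma}(s)-\vartheta(s)^l|\le Cl^2/\sigma . \tag{A.2}
\end{equation}

\medskip\noindent\textit{High degrees.}
For $l>b^{1/4}$ and $j=1,2,3$, take $\sigma_{jl}=jbl^2$. Solve the Vandermonde system
\[
\sum_jH_{jl}=0,\qquad\sum_j\sigma_{jl}H_{jl}=b\lambda_l,\qquad\sum_j\sigma_{jl}^2H_{jl}=b^2\lambda_l+b\mu_l .
\]
Then $\|H_{jl}\|_\infty\le Cl^{-2}(\|\lambda_l\|_\infty+\|\mu_l\|_\infty)$, and only finitely many $H_{jl}$ are nonzero. To each block $E_{\sigma_{jl},H_{jl}}$ add the block of degree zero with the same $\sigma$ and coefficient $2\|H_{jl}\|_\infty$. By \eqref{eq:rho}, each such pair has a nonnegative density. The added blocks have constant total moments $(\delta_0,b\delta_1,b^2\delta_2)$, where
\[
\delta_1,\delta_2\le C\sum_{l>b^{1/4}}l^2(\|\lambda_l\|_\infty+\|\mu_l\|_\infty)\le Cb^{-1/4}.
\]

\medskip\noindent\textit{Low degrees.}
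Let $\lambda^\circ$ and $\mu^\circ$ be the sums of the components of degree at most $b^{1/4}$. With $(r_1,r_2,r_3)=(r_1,\frac12,2)$, solve
\[
\sum_jU_j=2C_0,\qquad\sum_jr_jU_j=\lambda^\circ-\delta_1,\qquad\sum_jr_j^2U_j=\lambda^\circ+\mu^\circ/b-\delta_2 .
\]
The last two right sides are $\lambda+O(b^{-1/4})$ uniformly. If $r_1=0$ and both are replaced by $\lambda$, the solution is
\[
(U_1,U_2,U_3)=\big(2C_0-\tfrac32\lambda,\ \tfrac43\lambda,\ \tfrac16\lambda\big),
\]
and each entry is at least $1/6$. We can therefore fix a small $r_1>0$, depending only on $C_0$, such that all $U_j\ge1/8$ for large $b$. Also $\|U_j\|_*\le C$.

For each harmonic component of $U_j$, take the block with $\sigma=br_j$. By \eqref{eq:rho}, the total density of these blocks, divided by $g_{br_j}$, is
\[
\hat U_j\big(\vartheta(s)\,x/|x|\big)+O(1/b),
\]
where $\hat U_j$ is the harmonic extension of $U_j$. The maximum principle gives $\hat U_j\ge1/8$ on the closed unit ball, so this density is strictly positive for large $b$.

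\medskip\noindent\textit{Reduction to finitely many spheres.}
The sum of all the blocks has the moments \eqref{eq:mom}. Its density has Gaussian tails, and on each sphere $|x|=R>0$ it is a strictly positive polynomial whose degree is bounded independently of $R$. Associate with $R$ the triple $(F,F_r,F_{rr})|_S$ of the transform of this spherical slice. By the Funk--Hecke formula, these triples lie in one finite-dimensional space. Proposition \ref{prop:R} replaces their integral over $R$ by a finite nonnegative combination. The corresponding combination of slices is the required regular prior. \qed

\begin{thebibliography}{99}

\bibitem{A} Amari, S. (1985). {\it Differential-Geometrical Methods in Statistics, Lecture Notes in Statistics} 28, New York: Springer.

\bibitem{BT} Bayer, C. and Teichmann, J. (2006). The Proof of Tchakaloff's Theorem, {\it Proceedings of the American Mathematical Society} 134: 3035--3040.

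\bibitem{BR} Bhattacharya, R. N. and Ranga Rao, R. (1976). {\it Normal Approximation and Asymptotic Expansions,} New York: Wiley.

\bibitem{BCZ} Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On Efficiency of First and Second Order, {\it International Statistical Review} 49: 169--175.

\bibitem{BM1} Brown, L. D. and Marden, J. I. (1989). Complete Class Results for Hypothesis Testing Problems with Simple Null Hypotheses, {\it Annals of Statistics} 17: 209--235.

\bibitem{BM2} Brown, L. D. and Marden, J. I. (1992). Local Admissibility and Local Unbiasedness in Hypothesis Testing Problems, {\it Annals of Statistics} 20: 832--852.

\bibitem{E} Efron, B. (1975). Defining the Curvature of a Statistical Problem (with Applications to Second Order Efficiency), {\it Annals of Statistics} 3: 1189--1242.

\bibitem{Ha} Hartigan, J. A. (2010). Asymptotic Admissibility of Priors and Elliptic Differential Equations, arXiv:1003.1170.

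\bibitem{HL} Hodges, J. L. and Lehmann, E. L. (1970). Deficiency, {\it Annals of Mathematical Statistics} 41: 783--801.

\bibitem{Ho} Hopf, H. (1940). Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven R\"aume, {\it Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich} 85: 165--177.

\bibitem{KA} Kumon, M. and Amari, S. (1983). Geometrical Theory of Higher-Order Asymptotics of Test, Interval Estimator and Conditional Inference, {\it Proceedings of the Royal Society of London} A 387: 429--458.

\bibitem{KTT} Kumon, M., Takemura, A. and Takeuchi, K. (2014). Conformal Geometry of Sequential Test in Multidimensional Curved Exponential Family, arXiv:1406.7773.

\bibitem{L} Levit, B. Ya. (1985). Second-Order Asymptotic Optimality and Positive Solutions of Schr\"odinger's Equation, {\it Theory of Probability and Its Applications} 30: 333--363.

\bibitem{M1} Mukerjee, R. (1990a). Comparison of Tests in the Multiparameter Case I. Second-Order Power, {\it Journal of Multivariate Analysis} 33: 17--30.

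\bibitem{M2} Mukerjee, R. (1990b). Comparison of Tests in the Multiparameter Case II. A Third-Order Optimality Property of Rao's Test, {\it Journal of Multivariate Analysis} 33: 31--48.

\bibitem{MS} Mukerjee, R. and SenGupta, A. (1993). Comparison between the Locally Most Mean Power Unbiased and Rao's Tests in the Multiparameter Case, {\it Journal of Multivariate Analysis} 45: 9--24.

\end{thebibliography}
\end{document}
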